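# The Brown–von Neumann Differential Equation Is Not Generically Structurally Stable Beyond 2×2 Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix an exponent p ≥ 1 in the Brown–von Neumann equation, and any format of finite games other than 2×2, with at least two players and at least two strategies for each. We construct a nonempty open set of games of that format, none of which is structurally stable. Every game in the set has a horseshoe, and the games in a residual subset have infinitely many attracting closed orbits. In format 2×3 the examples are games of matching pennies with one strictly dominated column added.

## 1. Introduction

Brown and von Neumann (1950) solved zero-sum games with a differential equation in which a player moves weight to every pure strategy that does better than his current mixture. The equation makes sense in any finite game. Let ξ_ij be the weight that player i gives to his strategy j, and let k_ij(ξ) be what he would gain by switching from his mixture to that strategy. The equation is

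$$\dot\xi_{ij}=(k_{ij})_+^p-\xi_{ij}\sum_l (k_{il})_+^p, \tag{BN}$$

where s_± = max(±s, 0) and p ≥ 1 is a fixed real number. The usual choice is p = 1. Simonsen Leal (1986) takes p = 2 and shows that solutions converge in 2×2 games. He also asks how often a small change of payoffs alters the phase portrait, and states that for 2×2 games this happens only on a set of measure zero.

In larger games (BN) can cycle and can sustain dominated strategies (Berger and Hofbauer 1956–era dynamics are analysed in their 2006 paper; see also Hofbauer and Sandholm 2011). More complicated behaviour has been found for other dynamics. Sato, Akiyama and Farmer (2002) observed chaos numerically for the replicator equation in 3×3 games, and van Strien and Sparrow (2011) proved it for fictitious play in 3×3 games. Andrade, Frongillo and Piliouras (2021) approximate arbitrary flows by replicator equations with many strategies. Peixe and Rodrigues (2022), by a partly numerical argument, find strange attractors for vector fields near a replicator equation on the cube. In nondegenerate 2×n games, by contrast, fictitious play always approaches equilibrium (Berger 2005). For (BN) we know of no earlier open set of structurally unstable games, and no game with infinitely many attracting cycles, in any format.

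We show that generic structural stability extends to no format beyond 2×2. For every p ≥ 1, each such format contains a nonempty open set of games in which every open subset carries uncountably many different phase portraits. A residual subset of these games has infinitely many attracting closed orbits. The precise statement is Theorem C.

In Section 2 one player moves much faster than the others. We give conditions under which a return map is then close to the quadratic family. Reducing a fast–slow system to a one-dimensional map with a fold is an idea used by Terman (1991) and by Guckenheimer, Wechselberger and Young (2006), among others. Section 3 verifies our conditions in the two smallest formats, 2×3 and 2×2×2. Section 4 applies the theorem of Newhouse (1979) and Robinson (1983).

The open sets come from taking limits, and we do not estimate their size or the size of the basins of attraction. We do not reprove the 2×2 statement.

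## 2. The BN System with One Fast Player

Put q = p+1, γ = p/q and θ = γ+1/2. Thus 1/2 ≤ γ < 1 and 1 ≤ θ < 3/2.

Consider a 2×3 or 2×2×2 game. Let x be the weight that player 1 gives to his first strategy. The remaining strategies form a point y of a triangle or a square. Suppose that the first strategy of player 1 earns Mu(y) more than the second, where u is affine and nonconstant and M is large. Suppose also that the payoffs of the other players are multiplied by a parameter κ > 0 whenever player 1 uses his second strategy. Their gains then have the form

$$k_j=x\,v_j(y)+(1-x)\kappa\,w_j(y).$$

With K = M^p, equation (BN) becomes

$$\dot x=K\big[(1-x)^q u_+^p-x^q u_-^p\big],\qquad \dot y=F(x,y)=\sum_j (k_j)_+^p\,F_j(y), \tag{1}$$

where the F_j are affine vector fields. We call the surfaces k_j = 0 *creases*. The system is analytic away from the creases and the plane u = 0.

Choose affine coordinates (ℓ,u) for y, and identify a point of the line L = {u=0} with its coordinate ℓ. Let g(x,y) = u̇. Putting r = κ(1−x)/x, we have g(x,ℓ) = x^p G(r,ℓ) on L, where G does not depend on κ.

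We say that (1) has a *critical cycle with multiplier λ* if there are a value κ* and points P, Q of L, interior to the triangle or square, with the following properties.

**(H1)** The orbit of F(0,·) from P stays in {u<0} until it reaches Q. The orbit of F(1,·) from Q stays in {u>0} until it reaches P. The resulting return map R of L, which does not depend on κ, has R′(P) = λ ∈ (0,1).

**(H2)** We have g(x,Q) > 0 for all x ∈ [0,1]. The function g(·,P) is negative at 0 and at 1 and has exactly two zeros x_O < x_c, both simple. At the point O = (x_O,P) we have dℓ/dt > 0.

**(H3)** Continue the zero x_O, and the corresponding value r_O of r, to nearby (ℓ,κ). Then the function

$$J(\ell,\kappa)=-q\int_{x_O}^1 g(x,\ell)\,x^{-q}\,dx=-q\int_0^{r_O}\frac{G(r,\ell)}{\kappa+r}\,dr$$

satisfies J = 0 and J_ℓ > 0 at (P,κ*).

**(H4)** Form a closed curve from the two arcs of (H1), placed at x = 0 and x = 1, and the segments [0,1]×{P} and [0,1]×{Q}. This curve crosses the creases transversally and one at a time. Its four corners and the two zeros of g(·,P) lie on no crease.

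The number J measures the margin by which x, falling from 1 to 0, gets past O. When the margin is small, the orbit lingers near O and ℓ drifts upward. This drift will fold the return map.

Note that G(·,P) is negative on [0,r_c) and positive on (r_c,r_O), where r_c corresponds to x_c. Hence J = 0 implies

$$J_\kappa=q\int_0^{r_O}\frac{G}{\kappa+r}\Big(\frac1{\kappa+r}-\frac1{\kappa+r_c}\Big)dr<0. \tag{2}$$

Assume for the rest of this section that (1) has a critical cycle. Put

$$K=\varepsilon^{-q},\qquad U=-u,\qquad \sigma=-g .$$

Since g_x > 0 at O, the functions (σ,ℓ,U) are analytic coordinates near O. For U > 0 the system reads

$$\dot U=\sigma,\qquad \dot\sigma=KU^p\,m+b,\qquad \dot\ell=f .$$

Here m = x^q g_x, b and f are analytic functions of (σ,ℓ,U,κ) that do not depend on K, and m, f > 0 near O. Fix σ₀ > 0 so small that all this holds for |σ| ≤ σ₀. With E = KU^q, so that U = εE^{1/q}, we obtain

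$$\frac{dE}{d\sigma}=\frac{q\sigma}{m+\varepsilon bE^{-\gamma}},\qquad \frac{d\ell}{d\sigma}=\frac{\varepsilon fE^{-\gamma}}{m+\varepsilon bE^{-\gamma}}. \tag{3}$$

Define

$$W(\sigma,\ell,\kappa)=\int_0^\sigma\frac{q\sigma'\,d\sigma'}{m(\sigma',\ell,0,\kappa)},\qquad h=E-W .$$

We use (h,ℓ) as coordinates on the sections Σ^± = {σ = ±σ₀}.

Real analytic maps will be said to *converge holomorphically* if they extend holomorphically to a fixed complex neighbourhood and converge uniformly there. This notion is preserved by composition, and it implies convergence of all derivatives.

**Lemma 1.** *As ε → 0, the transition map Π from Σ⁺ around the cycle to Σ⁻ converges holomorphically, near (h,ℓ,κ) = (0,P,κ\*), to*

$$(h,\ell,\kappa)\mapsto\big(J(R(\ell),\kappa),\,R(\ell)\big).$$

*Proof.* Call a passage *regular* if three conditions hold. The vector field is analytic in the state and in a small parameter, apart from the positive parts in (1). The limiting orbit joins two transversal sections in finite time. It crosses creases transversally and one at a time.

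The transition map of a regular passage converges holomorphically. To see this near a crease, take its defining function as the independent variable. The right side is then continuous in that variable and analytic in all the others. The plane u = 0 is treated in the same way.

We divide the cycle into switches, corners and arcs.

*Switches.* Put u = εV and t = ετ. Then

$$x_\tau=(1-x)^qV_+^p-x^qV_-^p,\qquad V_\tau=g,\qquad \ell_\tau=\varepsilon\dot\ell .$$

At ε = 0 the coordinate ℓ is constant, and

$$\frac{d|V|^q}{dx}=\frac{qg}{x^q}\quad(V<0),\qquad \frac{dV^q}{dx}=\frac{qg}{(1-x)^q}\quad(V>0).$$

By (H2) and (H3) this gives three regular passages.

- From Σ⁺, x decreases to 0 while V → −∞. We stop at V = −V₀, with V₀ large and fixed.
- From (x,ℓ,V) = (0,Q,0), x increases to 1 while V → +∞. We stop at V = V₀.
- From (1,P,0), the orbit has |V|^q = −q∫_x^1 g x^{−q}dx. This is positive on (x_O,1), so the orbit reaches Σ⁻.

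At ε = 0 we have E = |V|^q and W = q∫_{x_O}^x g x^{−q}dx. So the orbit from (1,ℓ,0) arrives at Σ⁻ with h = J(ℓ,κ).

*Corners.* Near (0,P) use U as the independent variable, running over the real interval [εV₀,d]:

$$\frac{d(x^{-p})}{dU}=\frac{pKU^p}{-g},\qquad \frac{d\ell}{dU}=\frac{\dot\ell}{-g}.$$

Choose a complex neighbourhood of (x,ℓ,κ) = (0,P,κ*) on which Re(−1/g) is bounded below by a positive constant for small U. Take d so small that ℓ cannot leave this neighbourhood. Take V₀ so large that the initial value x₀ lies well inside it. For initial data close to the real ones,

$$\operatorname{Re}x^{-p}\ \ge\ \operatorname{Re}x_0^{-p}+\text{const}\cdot(KU^q-V_0^q),$$

with a positive constant. Thus the solution exists up to U = d, and x → 0 for each U > 0, uniformly in the data.

By Gronwall's inequality, ℓ converges to the solution with x = 0. At U = d the quantity (Mx)^{−p} = x^{−p}/K converges to p∫₀^d U^p dU/(−g), which has positive real part. Hence the transition to the coordinates (X,ℓ) on {U=d}, where X = Mx, converges holomorphically.

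*Arcs.* In these coordinates, Ẋ = −X^qU^p and ẏ = F(X/M,y). This is a regular passage with small parameter 1/M. It follows the first arc of (H1) and ends on u = 0 with x = X/M → 0.

The corner (1,Q) and the second arc are handled in the same way, with 1−x in place of x. Composing the seven maps proves the lemma. QED

Next we follow the orbits past O. Define δ by ε = δ^θ, so that ε ≤ δ, and put

$$\varphi(z)=-\int_1^z \nu^{-\theta}d\nu .$$

Let (ℓ₀,κ₀) be real and near (P,κ*). Solve (3) from σ = 0 with

$$E=\delta z,\qquad \ell=\ell_0+\delta s,\qquad \kappa=\kappa_0+\delta\mu,$$

where (z,s,μ) ranges over a compact subset of {Re z > 0}×ℂ².

**Lemma 2.** *For small δ the solution exists on [−σ₀,σ₀]. Its values Π^±(z,s,μ) = (h,ℓ) at σ = ±σ₀ are holomorphic and tend uniformly to (0,ℓ₀). If (ℓ₀,κ₀) → (P,κ\*) as δ → 0, then for a constant c₀ > 0, uniformly,*

$$\delta^{-1}\big[\Pi^\pm(z,s,\mu)-\Pi^\pm(1,0,0)\big]\to\big(z-1,\ s\pm c_0\varphi(z)\big).$$

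*Proof.* Let Ē = δz + W(σ,ℓ₀,κ₀). Both Re Ē and |Ē| are comparable to δ+σ². As long as |E−Ē| ≤ ½ Re Ē and |ℓ−ℓ₀| ≤ δ^{1/2}, we have εE^{−γ} = O(δ^{1/2}) and U = O(ε). Moreover

$$\frac{dh}{d\sigma}=q\sigma\Big[\frac1{m+\varepsilon bE^{-\gamma}}-\frac1{m|_{U=0}}\Big]-W_\ell\frac{d\ell}{d\sigma}, \tag{4}$$

and W_ℓ = O(σ²). Therefore

$$\frac{d\ell}{d\sigma}=O\big(\varepsilon(\delta+\sigma^2)^{-\gamma}\big),\qquad \frac{dh}{d\sigma}=O\big(\varepsilon|\sigma|(\delta+\sigma^2)^{-\gamma}\big).$$

Integration gives

$$\ell-\ell_0=O(\delta\log(1/\delta)),\qquad h-\delta z=O\big(\varepsilon(\delta+\sigma^2)^{1-\gamma}\big).$$

It follows that E = Ē(1+O(δ^{1/2})). So the two provisional bounds are never attained, and the first assertions hold.

By (4), ε^{−1}dh/dσ is bounded by a multiple of |σ|^{1−2γ}, which is integrable. For each σ ≠ 0 it converges, uniformly in (z,s,μ), to a limit that does not depend on (z,s,μ). Thus h(±σ₀) = δz + εc^± + o(ε) for two constants c^±. This gives the first component.

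For the second component, we have

$$\frac{d\ell}{d\sigma}=\varepsilon\,\frac fm(\sigma,\ell_0,0,\kappa_0)\,\bar E^{-\gamma}\big(1+O(\delta^{1/2})\big).$$

The error term integrates to O(δ^{3/2}log(1/δ)) = o(δ). Subtract the same expression for (1,0,0), integrate, divide by δ, and substitute σ = δ^{1/2}τ. The limit is

$$s+\frac fm(O)\int_0^{\pm\infty}\big[(z+\omega\tau^2)^{-\gamma}-(1+\omega\tau^2)^{-\gamma}\big]d\tau,\qquad \omega=\frac q{2m(O)},$$

because the integrands are dominated by a multiple of (1+τ²)^{−γ−1}. The integral over (0,∞) vanishes at z = 1, and its z-derivative is a negative multiple of z^{−γ−1/2} = z^{−θ}. It is therefore a positive multiple of φ(z). QED

We now close up the orbit. As a function of (ℓ₀,κ₀), the difference

$$\Pi\big(\Pi^+(1,0,0),\kappa_0\big)-\Pi^-(1,0,0)$$

converges uniformly to (J(R(ℓ₀),κ₀), R(ℓ₀)−ℓ₀). The limit vanishes at (P,κ*), with Jacobian (1−λ)J_κ ≠ 0. By degree theory the difference has a zero (ℓ₀,κ₀) tending to (P,κ*). We use this zero from now on.

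Let (z,s) ↦ (z′,s′) be the return map to {σ=0}. It is Π⁺, followed by Π, followed by the inverse of Π⁻. After the rescaling by δ, the map Π converges to the differential of its limit in Lemma 1. The rescaled Π⁻ converges to a biholomorphism, so its inverse converges too. In the limit,

$$z'=\nu:=1+J_\kappa\mu+\lambda J_\ell\big(s+c_0\varphi(z)\big),\qquad s'=\lambda\big(s+c_0\varphi(z)\big)+c_0\varphi(\nu).$$

In the coordinates (z,ν) this reads

$$z'=\nu,\qquad \nu'=\lambda\big(\nu+2c_0J_\ell\,\varphi(\nu)\big)+(1-\lambda)(1+J_\kappa\mu).$$

Since J_ℓ > 0, we may divide z and ν by (2c₀J_ℓ)^{1/θ}. The limit becomes

$$(z,\nu)\mapsto(\nu,\Psi(\nu)),\qquad \Psi(\nu)=e+\lambda\psi(\nu),\qquad \psi(\nu)=\int_1^\nu(1-s^{-\theta})\,ds . \tag{5}$$

Here e is a nonconstant affine function of μ, by (2). The convergence is uniform on compact subsets of {Re z > 0, Re ν > 0, e ∈ ℂ}. The limit depends on the game only through λ.

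Finally we let λ be small and consider the second iterate of (5). Since ψ(0+) = ∞, the equation e_* + λψ(e_*) = 1 has a root e_* that tends to 0 with λ. Put

$$\Lambda=-\lambda\psi'(e_*)=\lambda(e_*^{-\theta}-1),\qquad \rho=\frac2{\theta\lambda\Lambda}.$$

From ψ(e_*) ≤ e_*^{1−θ}log(1/e_*) we get λ ≥ (1−e_*)e_*^{θ−1}/log(1/e_*). As θ < 2, the numbers Λ, λΛ and λΛ²e_* all tend to ∞. Hence ρ → 0 and ρ/Λ = o(e_*).

Substitute

$$\nu=1+\rho\zeta,\qquad z=e_*(1+\eta/4),\qquad e=e_*-(\rho/\Lambda)a .$$

Uniformly for bounded complex ζ and a,

$$\Psi(\nu)=e_*-(\rho/\Lambda)\big(a-\zeta^2+O(\rho)\big).$$

For |d| ≤ e_*/2 we have λψ(e_*+d) = 1 − e_* − Λd(1+O(|d|/e_*)). Consequently

$$\Psi(\Psi(\nu))=1+\rho\big(a-\zeta^2+o(1)\big).$$

So the second iterate of (5) converges holomorphically to (ζ,η) ↦ (a−ζ²,0) as λ → 0.

Let D = [−3,3]×[−1,1] in the coordinates (ζ,η). On D the coordinate ν is near 1, whereas at the intermediate return it is near e_*. Thus an orbit from D does not meet D again before it completes its second lap. Choosing λ first and then δ, we have proved the following.

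**Theorem A.** *Given p ≥ 1 and a tolerance, there is λ₀ > 0 with the following property. Suppose that (1) has a critical cycle with multiplier λ < λ₀, and that M is large enough. Then there are a nonconstant affine function κ(a), a ∈ [1,3], and cross-sections parametrized by D, whose return maps T_a : D → ℝ² form an analytic family of embeddings. This family is within the given tolerance of*

$$(\zeta,\eta)\mapsto(a-\zeta^2,\,0)$$

*in the C³ norm in (ζ,η,a).*

The orbits that define T_a cross the creases and the plane u = 0 transversally and one at a time. Hence T_a also depends analytically on arbitrary small perturbations of the payoffs.

## 3. Two Examples

In both examples we first take α large and then let β > 0 tend to 0.

### A 2×3 game

Fix c with 0 < c < 1−2^{−1/q}, and put C = (1−c)/c > 1. The payoff matrices are

$$A=M\begin{bmatrix}-1/C&1&-C\\0&0&0\end{bmatrix},\qquad B=\begin{bmatrix}1&0&-\alpha\\-\kappa&0&-\kappa\beta\end{bmatrix}.$$

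The second column strictly dominates the third. The first two columns form a game of matching pennies, that is, a 2×2 game with a strict best-reply cycle.

Here u = 1 − y₁/(1−c) − y₃/c. With ℓ = αy₃−y₁ and n = y₁+βy₃, we have

$$v=(1+\ell,\ \ell,\ \ell-\alpha),\qquad w=(n-1,\ n,\ n-\beta).$$

On L,

$$g=(k_2)_+^p-C^{-1}(k_1)_+^p-C(k_3)_+^p .$$

*The arcs.* Freeze x at 0 or 1. Let H = Σ(k_j)₊^p, and let Φ = Σ(k_j)₊^q be the Lyapunov function of Brown and von Neumann. Then dk_j/dt = −Φ for every j, so dΦ/dt = −qHΦ. The weight of the worst column satisfies ẏ_j = −Hy_j. Hence Φ/y₁^q is a first integral for x = 0, and Φ/y₃^q is one for x = 1.

On L these integrals are constant multiples of χ(s₀) and χ(s₁), where

$$\chi(s)=(1+cs)^q+\big(1-(1-c)s\big)_+^q,\qquad s_0=\frac\beta{(1-\beta/C)\,y_1},\qquad s_1=\frac1{(\alpha+C)y_3}=\frac1{\ell+1-c}.$$

Also g(0,ℓ) has the sign of χ′(s₀), and g(1,ℓ) has the sign of −χ′(s₁).

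The function χ is strictly convex and unbounded, with χ(0) = 2 and χ′(0) < 0. Let s̄ be the positive root of χ = 2. Since χ(1/(1−c)) = (1−c)^{−q} < 2, we have s̄ > 1/(1−c). Let ι be the decreasing involution of [0,s̄] with χ∘ι = χ. It is C¹ near 0, with ι′(0) < 0.

An orbit of F(0,·) that starts on L with s₀ small enters {u<0}. It converges to the second vertex, where u > 0, and y₁ decreases strictly along it. So it returns to L, and does so at ι(s₀). In the same way an orbit of F(1,·), which converges to the first vertex, runs through {u>0} from a small s₁ to ι(s₁).

Put

$$\ell_\alpha=\frac1{\iota\big(1/(\alpha c+1-c)\big)}-(1-c).$$

As α → ∞, ℓ_α tends to 1/s̄−(1−c), which lies in (c−1,0). Fix α and let β → 0. For starting points near ℓ_α we have s₀ → 0. The first arc then lands at y₁ = β/((1−β/C)ι(s₀)), which tends to 0 together with its derivative.

Thus R tends in C¹ to the constant ℓ_α. Also R′ > 0, since both half-maps have negative derivative. We obtain (H1), with P → ℓ_α, Q → αc and λ → 0.

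*The segment over Q.* There s₀ → s̄ > 1/(1−c), so w₃ < 0. We also have v₃ < 0 and w₁ < 0 < w₂, and v₂ > C^{−1/p}v₁ > 0 for large α. Hence k₃ < 0 and k₂ > C^{−1/p}(k₁)₊ for every x. So g(x,Q) > 0.

*The segment over P.* It suffices to compute with β = 0 and ℓ = ℓ_α. Indeed, the inequalities to be checked persist for small β, and by (2) so does the zero κ* of J. Dividing the gains by x, and keeping their names, we have

$$k_1=1+\ell-r(1-y_1),\qquad k_2=\ell+ry_1,\qquad k_3=k_2-\alpha .$$

Their zeros satisfy 0 < r₂ < r₁ < r₃. As α → ∞ we have y₁ → 1−c, the zeros r₁ and r₂ have positive finite limits, and r₃ is of order α.

The function G is negative on [0,r₂], has positive derivative on (r₂,r₁), and is positive on [r₁,r₃]. Beyond r₃ it has the sign of the decreasing affine function k₂−C^{1/p}k₃. So G has exactly two zeros, both simple, and r_O is of order α. Also g(0,P) < 0.

At O only k₂ and k₃ are positive, and u̇ = 0. So y moves toward the end of L on the side y₁ = 0, where ℓ = αc. Thus ℓ increases, and (H2) holds.

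Write J/q = I₁−I₂, where

$$I_1=\frac1C\int_0^{r_1}\frac{k_1^p\,dr}{\kappa+r},\qquad I_2=\int_{r_2}^{r_O}\frac{k_2^p-C(k_3)_+^p}{\kappa+r}\,dr .$$

For κ ≤ 1, the range r₃/2 ≤ r ≤ r₃ shows that I₂ ≥ c₁α^p, with c₁ > 0 independent of α. At κ = 1 we have I₁ = O(1). As κ → 0 with α fixed, I₁ → ∞ while I₂ stays bounded. So for large α there is κ* ∈ (0,1) with I₁ = I₂.

Along L we have ∂k_j/∂ℓ = 1−rC/(α+C) for each j. For large α this is at least 1/2 on [0,r₁], and it is bounded on [0,r_O] independently of α. Since k₁ ≤ 1 and k₂ ≤ r, at κ* we get

$$\frac{\partial I_1}{\partial\ell}\ge\frac p2I_1\ge\frac p2c_1\alpha^p,\qquad \frac{\partial I_2}{\partial\ell}=O\Big(\int_{r_2}^{r_O}r^{p-2}dr\Big)=O(\alpha^{p-1}\log\alpha).$$

Hence J_ℓ > 0 for large α, which is (H3).

*The creases.* The computations above show that no k_j vanishes at a corner or at a zero of G. Crossings are transversal on the segments because k_j is affine in x, and on the arcs because dk_j/dt = −Φ < 0. Two gains cannot vanish together at an interior point y, since Σy_jk_j = 0 and k₃ < k₂. This proves (H4).

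### A 2×2×2 game

This time put

$$C=\beta^{-q}\big[(\alpha+1)^q+(1-\beta)^q-\alpha^q\big],$$

and define y° ∈ (0,1) by (y°/(1−y°))^q = C. Let y₁ and y₂ be the weights that players 2 and 3 give to their first strategies. For a small ρ > 0, introduce coordinates Y₁, Y₂ by

$$y_1=\tfrac12+\rho\,2^{-q}Y_1,\qquad y_2=y^\circ+\rho\,(1-y^\circ)^qY_2 .$$

Every player's second strategy pays 0. The first strategies pay Mu, d₁ and d₂ respectively, where

$$u=Y_2-Y_1,\qquad d_1=x(Y_2-\alpha)+(1-x)\kappa(Y_2+2),\qquad d_2=-x(Y_1+\beta)+(1-x)\kappa(1-Y_1).$$

Each payoff is multi-affine in the other players' strategies, so this defines a game. Take ℓ = Y₁. As ρ → 0, and after a constant change of time, the field F tends to

$$\dot Y_1=(d_1)_+^p-(d_1)_-^p,\qquad \dot Y_2=(d_2)_+^p-C(d_2)_-^p . \tag{6}$$

Only the analytic coefficients of the terms (d_i)_±^p depend on ρ. So R and J converge in C¹. Since λ ≠ 1 and J_κ ≠ 0, a critical cycle of (6) persists for small ρ. We show that (6) has one, with P = (0,0) and Q = (−1,−1).

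*The arcs.* For x = 0 and x = 1 respectively, (6) has the first integrals

$$|Y_2+2|^q+(1-Y_1)_+^q+C(Y_1-1)_+^q,\qquad |Y_2-\alpha|^q+(Y_1+\beta)_-^q+C(Y_1+\beta)_+^q .$$

Each takes the same value at P and at Q. The level curves through these points are strictly convex closed orbits, so they meet L nowhere else. Since g(0,P) < 0 < g(1,Q), we obtain the arcs of (H1).

The derivative of each integral along L is a constant multiple of g. Therefore

$$\lambda=\frac{g(0,P)}{g(0,Q)}\cdot\frac{g(1,Q)}{g(1,P)}=\frac{(\alpha+1)^p+(1-\beta)^p}{C\beta^p-\alpha^p}.$$

This is positive for small β and tends to 0 with β.

*The segments.* At Q, the pair (d₁,d₂) equals (−1−α, 1−β) for x = 1 and κ(1,2) for x = 0. So d₂ > (d₁)₊ for every x, and g > 0. At P,

$$G=(r-\beta)_+^p-C(\beta-r)_+^p+(\alpha-2r)_+^p-(2r-\alpha)_+^p .$$

For small β this is negative at 0. It has one simple zero in (0,β), and it is then positive up to the simple zero r_O = α−β, after which it is negative. At r_O we have d₁ > 0, so ℓ increases. This is (H2).

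As β → 0,

$$q\int_0^{r_O}G\,dr=\tfrac12(\alpha-2\beta)^q+\tfrac12\alpha^q-C\beta^q\ \longrightarrow\ 2\alpha^q-(\alpha+1)^q-1,$$

which is positive for large α. Thus J < 0 for large κ. As κ → 0, J → +∞ because G(0) < 0. So J has a zero κ*.

Along L, d₁ increases with ℓ and d₂ decreases. Hence G_ℓ < 0 almost everywhere, and J_ℓ > 0. This is (H3).

*The creases.* They are d₁ = 0 and d₂ = 0. On an arc, dd₁/dt ≠ 0 where d₁ = 0 and dd₂/dt ≠ 0 where d₂ = 0, because the arc avoids the rest point d₁ = d₂ = 0. Over P the creases are crossed at r = β and r = α/2. Over Q only d₁ vanishes, at one interior value of x. So (H4) holds.

Together the two examples give the following.

**Theorem B.** *For every p ≥ 1, both the format 2×3 and the format 2×2×2 contain systems (1) that have a critical cycle with arbitrarily small multiplier.*

## 4. Structural Instability

Let S be the product of the players' simplices. The *core* of a game is the union of the solutions of (BN) that stay in S for all t ∈ ℝ. It is compact. Two games are *equivalent* if a homeomorphism between their cores maps oriented orbits onto oriented orbits. A game is *structurally stable* if all games with nearby payoffs are equivalent to it.

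This is a weak notion of stability. A topological equivalence of the whole phase portraits restricts to one of the cores, and we do not require the homeomorphism to be near the identity. A game that is unstable in our sense is therefore unstable in the stricter senses too.

We use the following result of Newhouse (1979), in the one-parameter form of Robinson (1983). See also Palis and Takens (1993), Chapter 6 and Appendix 4.

**Theorem (Newhouse, Robinson).** *Let T_a be a smooth family of surface diffeomorphisms that generically unfolds a quadratic homoclinic tangency of a saddle at which |det DT_a| < 1. Then there is a nonempty open interval I of parameters with two properties.*

*(N1) For every a ∈ I, T_a has a hyperbolic set Ω that contains a horseshoe. For some z₋, z₊ ∈ Ω, an arc of W^u(z₋) and an arc of W^s(z₊) have a quadratic tangency that unfolds generically. In particular, the continuations of the two arcs are disjoint for all nearby parameters on one side of a.*

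*(N2) For a in a residual subset of I, T_a has infinitely many hyperbolic periodic sinks.*

*The orbits involved can be taken in any prescribed neighbourhood of the closure of the original homoclinic orbit.*

The next lemma is the standard argument of Palis and Takens (1993, Section 6.3).

**Lemma 3.** *An analytic family of embeddings T_a : D → ℝ² that is C³-close enough to (a−ζ²,0) satisfies the hypothesis of this theorem, with the closure of the homoclinic orbit inside the interior of D.*

*Proof.* The limiting map has the fixed point (ζ_a,0), where ζ_a = −(1+√(1+4a))/2. At a = 2 its multipliers are 4 and 0. Its local stable manifold is vertical. An iterate maps an arc of its local unstable manifold diffeomorphically onto [−1,1]×{0}.

Local invariant manifolds depend continuously on the family in the C² topology, whether or not the maps are invertible. So T_a has a dissipative saddle whose unstable manifold contains a nearly horizontal graph over [−1,1]. For ζ near 0, consider the signed horizontal distance from the second image of this graph to the local stable manifold. It is C²-close to

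$$\Delta(\zeta,a)=a-(a-\zeta^2)^2-\zeta_a .$$

At (0,2) we have Δ = Δ_ζ = 0, Δ_ζζ = 8 and Δ_a = −8/3. Thus (0,2) is a nondegenerate zero of (Δ,Δ_ζ). It persists, and gives the required tangency. QED

Persistent tangencies rule out stability under all perturbations of a vector field. We may perturb only finitely many payoffs, so a further argument is needed. Its first step is the category lemma of Blumberg (1922).

**Lemma 4.** *Consider a one-parameter family of games with return maps T_a as in Theorem A, and let I be an interval satisfying (N1). Every equivalence class of games meets I in a meagre set.*

*Proof.* Suppose that some class meets I in a nonmeagre set 𝓔. Let Z be the core of one of its games. For each a ∈ 𝓔, choose an equivalence H_a from Z onto the core of the game a.

The space C(Z,S) has a countable base. For a basic open set 𝒪, put 𝓔_𝒪 = {a ∈ 𝓔 : H_a ∈ 𝒪}. The points of 𝓔_𝒪 that are not interior to its closure form a nowhere dense set. Choose a* ∈ 𝓔 outside these countably many sets. Then, for every neighbourhood 𝒪 of H_{a*}, the set 𝓔_𝒪 is dense near a*.

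Apply (N1) at a*. We can choose a_n → a* in 𝓔, on the side where the two arcs are disjoint, with H_{a_n} → H_{a*}. The equivalences H_{a_n}∘H_{a*}^{−1} then converge uniformly to the identity.

Let (z_j), j ∈ ℤ, be the T_{a*}-orbit of the point of tangency. Its closure is compact in the interior of D, and the solution through it lies in the core. Take a thin flow box around the section. For large n, the image of this solution runs through the box once near each z_j, and does not meet the section in between. It therefore cuts the section in a T_{a_n}-orbit (z_j^n), with

$$\sup_j|z_j^n-z_j|\to0 .$$

Fix j₀ large. For j ≤ −j₀ and large n, the points z_j^n stay uniformly close to the orbit of the continuation of z₋. So z^n_{−j₀} lies on the corresponding local unstable manifold, and z₀^n lies on the continued unstable arc. The same argument for j ≥ j₀ puts z₀^n on the continued stable arc. The two arcs are disjoint, which is a contradiction. QED

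We can now prove the main result.

**Theorem C.** *Fix p ≥ 1 and a format n₁×…×n_N other than 2×2, with N ≥ 2 and all n_i ≥ 2. There is a nonempty open set 𝒰 of games of this format with the following properties.*

*(a) Every nonempty open subset of 𝒰 contains uncountably many pairwise inequivalent games. In particular, no game in 𝒰 is structurally stable.*

*(b) For every game in a residual subset of 𝒰, (BN) has infinitely many asymptotically stable closed orbits.*

*(c) For every game in 𝒰, a return map of (BN) has a horseshoe.*

*If N = 2, iterated strict dominance reduces every game in 𝒰 to a 2×2 game with a unique Nash equilibrium.*

*Proof.* First let the format be 2×3 or 2×2×2. Theorems A and B give a line segment of games Γ_a whose return maps satisfy Lemma 3. The same holds for the parallel segments Γ_a+Γ′, where Γ′ ranges over a small ball in a complementary hyperplane of payoff space.

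Each Γ′ thus has an interval with rational endpoints on which (N1) and (N2) hold. By Baire's theorem, a single interval I serves for a set of Γ′ that is dense in some open ball 𝓑. Call the corresponding segments *good*, and put

$$\mathcal U=\{\Gamma_a+\Gamma' : a\in I,\ \Gamma'\in\mathcal B\}.$$

Every nonempty open subset of 𝒰 contains a subinterval of a good segment. By Lemma 4, countably many equivalence classes cannot cover that subinterval. This proves (a).

For each k, the games whose return map has at least k hyperbolic periodic sinks form an open subset of 𝒰. By (N2) this subset is dense in every good segment, hence dense in 𝒰. Intersecting over k proves (b).

Horseshoes persist under perturbation. So (c) holds once we replace 𝒰 by a small neighbourhood of a game on a good segment, and this preserves (a) and (b). In format 2×3 we take 𝒰 so small that the third column remains strictly dominated and the best-reply cycle remains strict.

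Any other admissible format contains one of these two, after reordering the players. Call *old* the strategies of the smaller format, together with one strategy of each remaining player. Call all other strategies *new*. Let b bound the absolute payoffs in 𝒰, and let Θ be large. Let 𝒰′ be the open set of games such that:

- the restriction to the old strategies belongs to 𝒰;
- a player's payoff lies in (−b,b) whenever he uses an old strategy;
- it lies in (−Θ−1,−Θ+1) whenever he uses a new one.

Let ω be the total weight that player i gives to new strategies. If ω ≤ 1/2, all his new strategies have negative gain. Then

$$\dot\omega=-\omega\sum_l(k_{il})_+^p ,$$

which is negative unless ω = 0. If ω ≥ 1/2, new strategies gain at most 2 and old ones gain at least (Θ−1−3b)/2. Then, for large Θ,

$$\dot\omega\le n_i2^p-\tfrac12\Big(\frac{\Theta-1-3b}2\Big)^p<0 .$$

So the face of old strategies is invariant and asymptotically stable, and it contains the core. On this face, (BN) is the equation of the restricted game. The two games therefore have the same core with the same flow. A closed orbit that is asymptotically stable within an asymptotically stable face is asymptotically stable in S.

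Since 𝒰′ is the product of 𝒰 with an open box, (a), (b) and (c) pass to 𝒰′. The new strategies are strictly dominated, so the last assertion passes to 𝒰′ as well. QED

**Corollary.** *For every p ≥ 1 and every format in Theorem C, the structurally stable games are neither dense nor of full Lebesgue measure.*
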